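# A Coupled Projection Method for Equilibrium Problems, Fixed Point Problems, and Countably Many Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a viscosity scheme with two coupled iterates for finding a common solution, assumed to exist, of an equilibrium problem, countably many nonexpansive fixed point problems, and countably many monotone variational inequalities in Minty's sense. The monotone mappings need not be continuous. Each must be bounded on bounded sets or extend monotonically to an open set containing the constraint set. Under a closedness condition on the nonexpansive family and standard conditions on the parameters, the scheme converges strongly for all such data if and only if, in an averaged sense, $\lambda_n^2$ is negligible against $\alpha_n$ and $\alpha_n$ against $\lambda_n$. Here $\lambda_n$ are the step sizes and $\alpha_n$ the viscosity weights. For one Lipschitz mapping, an extragradient version needs exactly the second condition. We also show that the main theorem of Wangkeeree (2008) is false as stated. We repair it and extend it to uniformly continuous mappings, under step conditions that are sharp for Hölder mappings and power-type parameters.

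## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed, and convex. The fixed point set of a mapping $S$ is $F(S)$. For a bifunction $\phi:C\times C\to\mathbb R$, the solution set of the equilibrium problem is
$$\mathrm{EP}(\phi)=\{p\in C:\phi(p,y)\ge0\ \ \forall y\in C\}.$$
A mapping $A:C\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. Its variational inequality has the classical and the Minty solution sets
$$\begin{aligned}\mathrm{VI}(A,C)&=\{p\in C:\langle Ap,y-p\rangle\ge0\ \ \forall y\in C\},\\ \mathrm{MVI}(A,C)&=\{p\in C:\langle Ay,y-p\rangle\ge0\ \ \forall y\in C\}.\end{aligned}$$
By Minty's lemma they coincide when $A$ is monotone and hemicontinuous. For discontinuous $A$ the second is the appropriate one; see Theorem 4.1.

Yao et al. [1] combined Korpelevich's extragradient step [2] with an anchor term and steps $\lambda_n\to0$. Building on [3, 4], Wangkeeree [5] considered the scheme
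$$\begin{gathered}\phi(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\qquad t_n=P_C(u_n-\lambda_nAy_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_nt_n.\end{gathered}\tag{1.1}$$
Here $f$ is a contraction, and the nonexpansive mappings $S_n:C\to C$ satisfy
$$\sum_n\sup_{z\in D}\|S_{n+1}z-S_nz\|<\infty\ \text{ for bounded }D\subseteq C,\qquad F\big(\lim_nS_n\big)=\bigcap_nF(S_n).\tag{1.2}$$
Theorem 3.1 of [5] asserts strong convergence to a common solution when $A$ is monotone and Lipschitz, with no relation between $\alpha_n$ and $\lambda_n$. A relation is in fact needed (Remark 3.4). The closest earlier work is that of Sulaver [6], who found the threshold $\alpha_n=o(r_n^2)$ for vanishing resolvent parameters.

Several methods go beyond one Lipschitz mapping. Bruck [7] obtained strong convergence by forward steps for a single maximal monotone operator, under boundedness assumptions and regularity conditions on the parameters. Bello Cruz and Iusem used a line search [8] or obtained weak convergence of averages [9]. Hybrid projection methods find common solutions for finitely many Lipschitz operators [10] and, in Banach spaces, for countably many continuous ones [11]. One can also approximate resolvents in an inner loop.

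In this paper we retain the prescribed vanishing steps of (1.1), but let the monotone mappings act on a second iterate, weakly coupled to the first. The resulting scheme (3.1) handles countably many possibly discontinuous monotone mappings with one evaluation per iteration. It uses no line search, inner loop, or hybrid projection. Theorem 3.1 gives necessary and sufficient conditions on $\alpha_n$ and $\lambda_n$, with no regularity assumption on either sequence. Theorem 3.3 treats (1.1) itself and shows that no parameters with nonincreasing steps make it converge for all uniformly continuous monotone mappings.

For $\alpha_n\asymp n^{-a}$ and $\lambda_n=(n+1)^{-b}$ with $0<a,b\le1$, and under the other hypotheses of those theorems, the results are as follows.

| Scheme | Monotone mappings | Converges for all data if and only if |
|---|---|---|
| (1.1) | one, Lipschitz | $2b<a$ |
| (1.1) | one, $\nu$-Hölder, $0<\nu<1$ | $2b<a<2b/(1-\nu)$ |
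| (3.1), rule (E) | one, Lipschitz | $b<a$ |
| (3.1), rule (N) | countably many, satisfying (B) below | $b<a<2b$ |

Several ingredients come from elsewhere. Normalized steps appear in [12], and Maingé [13] combined them with a viscosity term. Averaging between copies is standard in distributed optimization [14], and auxiliary copies have been used to damp saddle flows [15, 16]. Measuring time by sums of step sizes comes from stochastic approximation [17].

## 2. Preliminaries

The metric projection $P_C$ is nonexpansive, and for $x\in H$ and $p\in C$,
$$\langle x-P_Cx,p-P_Cx\rangle\le0,\qquad\|P_Cx-p\|^2\le\|x-p\|^2-\|x-P_Cx\|^2.\tag{2.1}$$
For $\alpha,\beta,\gamma\ge0$ with sum $1$,
$$\|\alpha x+\beta y+\gamma z\|^2\le\alpha\|x\|^2+\beta\|y\|^2+\gamma\|z\|^2-\beta\gamma\|y-z\|^2.\tag{2.2}$$
We use three further standard facts [18]:

- If $S:C\to C$ is nonexpansive, $x_j\rightharpoonup p$, and $x_j-Sx_j\to0$, then $p\in F(S)$ (demiclosedness).
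- A monotone operator is locally bounded on the interior of its domain.
- A maximal monotone operator has closed convex values and a strong-weak sequentially closed graph.

The bifunction $\phi$ is always assumed to satisfy:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [19]). *For $r>0$ and $x\in H$ there is a unique $u=T_rx\in C$ with $\phi(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The set $\mathrm{EP}(\phi)$ is closed and convex, and $\|T_rx-p\|^2\le\|x-p\|^2-\|x-T_rx\|^2$ for $p\in\mathrm{EP}(\phi)$.*

**Lemma 2.2** (cf. [3]). *If $v_j\rightharpoonup p$, $\liminf r_j>0$, and $v_j-T_{r_j}v_j\to0$, then $p\in\mathrm{EP}(\phi)$.*

*Proof.* Put $u_j=T_{r_j}v_j$. By (A2), $\phi(y,u_j)\le r_j^{-1}\langle y-u_j,u_j-v_j\rangle\to0$, so $\phi(y,p)\le0$ for all $y\in C$ by (A4). For $y_t=ty+(1-t)p$ this gives $0=\phi(y_t,y_t)\le t\phi(y_t,y)$. Now apply (A3). □

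**Lemma 2.3** (cf. [2]). *Let $A:C\to H$, $w,p\in C$, $\lambda>0$, $y=P_C(w-\lambda Aw)$, and $t=P_C(w-\lambda Ay)$. Then*
$$\|t-p\|^2\le\|w-p\|^2-2\lambda\langle Ay,y-p\rangle-\|w-y\|^2+\lambda^2\|Aw-Ay\|^2.$$

*Proof.* By (2.1),
$$\|t-p\|^2\le\|w-p\|^2-2\lambda\langle Ay,y-p\rangle-\|w-y\|^2-\|t-y\|^2+2\langle w-\lambda Ay-y,t-y\rangle.$$
Again by (2.1), the last term is at most $2\lambda\langle Aw-Ay,t-y\rangle\le\lambda^2\|Aw-Ay\|^2+\|t-y\|^2$. □

Lipschitz continuity will be replaced by the following condition, which every monotone mapping satisfies when $C=H$.

**(B)** $A$ is bounded on bounded subsets of $C$, or $A$ is the restriction of a monotone mapping defined on an open set containing $C$.

**Lemma 2.4.** *Let $A$ satisfy (B), let $q\in C$, and let $D\subseteq C$ be bounded. There is $M\ge1$ such that $\langle Ay,y-q\rangle\ge\|Ay\|/M$ whenever $y\in D$ and $\|Ay\|>M$.*

*Proof.* In the first case of (B), take $M\ge\sup_D\|Ay\|$. In the second, choose $\delta,R>0$ such that the extension is defined and bounded by $R$ on the closed ball of radius $\delta$ about $q$. Monotonicity at $y$ and $q+\delta Ay/\|Ay\|$ gives
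$$\langle Ay,y-q\rangle\ge\delta\|Ay\|-R(\|y-q\|+\delta),$$
so any large $M$ will do. □

Condition (1.2) will be replaced by the following one.

**(S)** If $n_j\to\infty$, $w_j\in C$, $w_j\rightharpoonup p$, and $w_j-S_{n_j+l}w_j\to0$ for every fixed $l\ge0$, then $p\in\bigcap_nF(S_n)$.

Under (1.2) the $S_n$ converge uniformly on bounded sets, so (S) follows from demiclosedness.

Moreover, any countable family $\{R_k\}$ of nonexpansive self-mappings can be arranged to satisfy (S). Let $\pi(i)$ be the unique $k\ge1$ with $i\equiv2^{k-1}\pmod{2^k}$, and put $S_n=R_{\pi(n)}$. Each $R_k$ occurs among any $2^k$ consecutive $S_n$, and demiclosedness applies again.

An *interval* is a finite set of consecutive positive integers. For a sequence $a=\{a_n\}$ we put $a(I)=\sum_{n\in I}a_n$. For nonnegative sequences we write $a\prec b$ if
$$a(I_j)\to0\quad\text{for all intervals }I_j\text{ with }\min I_j\to\infty\text{ and }\sup_jb(I_j)<\infty.$$
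This holds, for instance, if $a_n=o(b_n)$. More generally, if $\{c_n\}$ converges and $e\prec b$, summation shows that
$$a_n\le c_{n+1}-c_n+o(1)b_n+e_n\ \text{ for large }n\quad\Longrightarrow\quad a\prec b.\tag{2.3}$$

**Lemma 2.5.** *Let $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\sigma\in(0,1]$, $\eta\ge0$, and $e\prec\alpha$. If $a_n\ge0$ and $a_{n+1}\le(1-\sigma\alpha_n)a_n+\eta\alpha_n+e_n$ for large $n$, then $\limsup a_n\le\eta/\sigma$.*

*Proof.* The numbers $d_n=\max\{a_n-\eta/\sigma,0\}$ satisfy $d_{n+1}\le(1-\sigma\alpha_n)d_n+e_n$. Split $\mathbb N$ into intervals $I_j=[n_j,n_{j+1})$ with $1\le\alpha(I_j)\le2$. Then $e(I_j)\to0$ and $d_{n_{j+1}}\le\exp(-\sigma)d_{n_j}+e(I_j)$, so $d_{n_j}\to0$. Finally, $d_n\le d_{n_j}+e(I_j)$ on $I_j$. □

## 3. Main results

Let $f:C\to C$ be a contraction with coefficient $\kappa\in[0,1)$, and put $\sigma=1-\kappa$. The parameters $\alpha_n\in[0,1)$, $\beta_n,\gamma_n\in[0,1]$, $\lambda_n\in(0,1)$, and $r_n>0$ satisfy:

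(C1) $\alpha_n+\beta_n+\gamma_n=1$;

(C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(C4) $\lambda_n\to0$ and $\sum\lambda_n=\infty$;

(C5) $\liminf r_n>0$.

Split $\mathbb N$ into consecutive *blocks* $J_1,J_2,\dots$, each as short as possible subject to $\lambda(J_i)\ge1$. Thus $1\le\lambda(J_i)<2$. Put $k(n)=\pi(i)$ for $n\in J_i$.

Given mappings $A_k:C\to H$ and points $x_1,z_1\in C$, define
$$\begin{gathered}v_n=(1-\lambda_n)x_n+\lambda_nz_n,\qquad w_n=(1-\lambda_n)z_n+\lambda_nx_n,\\ u_n=T_{r_n}v_n,\qquad t_n=P_C(w_n-\tau_nA_{k(n)}y_n),\\ x_{n+1}=\alpha_nf(v_n)+\beta_nv_n+\gamma_nS_nu_n,\\ z_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)t_n.\end{gathered}\tag{3.1}$$
Here $y_n$ and $\tau_n$ follow either the normalized rule (N) or the extragradient rule (E):

**(N)** $y_n=w_n$ and $\tau_n=\lambda_n/\max\{1,\|A_{k(n)}w_n\|\}$;

**(E)** $y_n=P_C(w_n-\lambda_nA_{k(n)}w_n)$ and $\tau_n=\lambda_n$.

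**Theorem 3.1.** *Assume (C1)–(C5). Let $\phi$ satisfy (A1)–(A4), let $S_n:C\to C$ be nonexpansive mappings satisfying (S), and let $A_k:C\to H$ be monotone. Suppose that*
$$\Omega=\bigcap_nF(S_n)\cap\mathrm{EP}(\phi)\cap\bigcap_k\mathrm{MVI}(A_k,C)\ne\varnothing,$$
*and let $q$ be the unique point with $q=P_\Omega f(q)$. Then the sequences $\{x_n\},\{z_n\},\{u_n\},\{y_n\}$ of (3.1) converge strongly to $q$ in each of the following cases:*

(i) *rule (N) is used, every $A_k$ satisfies (B), and $\lambda^2\prec\alpha\prec\lambda$;*

(ii) *rule (E) is used, all $A_k$ equal one Lipschitz mapping, and $\alpha\prec\lambda$.*

*In each case the stated relations between $\alpha$ and $\lambda$ are also necessary for the conclusion to hold for all such data, even with $\dim H\le2$, $\phi=0$, $S_n=I$, and a single monotone mapping.*

*Proof.* The set $\Omega$ is closed and convex, so $P_\Omega f$ is a contraction and $q$ is well defined. Put
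$$F=\bigcap_nF(S_n)\cap\mathrm{EP}(\phi),\qquad V_n(p)=\|x_n-p\|^2+\|z_n-p\|^2.$$
Let $\varepsilon_n=\lambda_n^2$ in case (i) and $\varepsilon_n=0$ in case (ii), so that $\varepsilon\prec\alpha$. All estimates below are for large $n$.

*Step 1 (the sequences are bounded).* For $p\in C$,
$$\|t_n-p\|^2\le\|w_n-p\|^2-2\tau_n\langle A_{k(n)}y_n,y_n-p\rangle+\varepsilon_n.\tag{3.2}$$
In case (i) this holds because $P_C$ is nonexpansive and $\tau_n\|A_{k(n)}w_n\|\le\lambda_n$. In case (ii) it follows from Lemma 2.3 and $\lambda_n\to0$. Hence, for $p\in C$,
$$\begin{aligned}\|z_{n+1}-p\|^2\le{}&\alpha_n\|f(w_n)-p\|^2+(1-\alpha_n)\|w_n-p\|^2\\&-2(1-\alpha_n)\tau_n\langle A_{k(n)}y_n,y_n-p\rangle+\varepsilon_n.\end{aligned}\tag{3.3}$$
The inner product is nonnegative if $p\in\Omega$. For $p\in F$, (2.2) and Lemma 2.1 give
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\alpha_n\|f(v_n)-p\|^2+(1-\alpha_n)\|v_n-p\|^2\\&-\gamma_n\|v_n-u_n\|^2-\beta_n\gamma_n\|v_n-S_nu_n\|^2.\end{aligned}\tag{3.4}$$
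Also,
$$\|v_n-p\|^2+\|w_n-p\|^2=V_n(p)-2\lambda_n(1-\lambda_n)\|x_n-z_n\|^2.\tag{3.5}$$
Since $\|f(v)-q\|^2\le\kappa\|v-q\|^2+\sigma^{-1}\|f(q)-q\|^2$, we obtain
$$V_{n+1}(q)\le(1-\sigma\alpha_n)V_n(q)+2\sigma^{-1}\|f(q)-q\|^2\alpha_n+\varepsilon_n.$$
By Lemma 2.5, $\{x_n\}$ and $\{z_n\}$ are bounded. Under either rule it follows that
$$\|y_n-z_n\|+\|t_n-z_n\|=O(\lambda_n),\qquad\|z_{n+1}-z_n\|=O(\alpha_n+\lambda_n).\tag{3.6}$$

For $p\in\Omega$, put $M_p=\sup_n(\|f(v_n)-p\|^2+\|f(w_n)-p\|^2)$ and
$$\Delta^p_n=V_n(p)-V_{n+1}(p)+M_p\alpha_n+\varepsilon_n.$$
By (3.3)–(3.5) and (C1)–(C4), there are $\mu>0$ and $n_0$, independent of $p$, such that for $n\ge n_0$,
$$\Delta^p_n\ge\mu\big(\lambda_n\|x_n-z_n\|^2+\|v_n-u_n\|^2+\|v_n-S_nu_n\|^2+\tau_n\langle A_{k(n)}y_n,y_n-p\rangle\big).\tag{3.7}$$
All four terms on the right are nonnegative.

Put $g_n=\langle f(q)-q,x_{n+1}+z_{n+1}-2q\rangle$. Steps 2–5 prove that
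$$\{\alpha_n\mathbf 1_{\{g_n>\eta\}}\}\prec\alpha\qquad\text{for every }\eta>0.\tag{3.8}$$

*Step 2 (choice of blocks with vanishing loss).* Suppose that (3.8) fails. Then there are $\eta,\delta>0$ and intervals $I_j$, with $\min I_j\to\infty$ and $\alpha(I_j)$ bounded, such that
$$\sum_{n\in I_j,\ g_n>\eta}\alpha_n\ge\delta.$$
Let $E_j$ be the set of $i$ for which $J_i$ contains an index of this sum. We may assume that all these blocks lie beyond $n_0$. Since $\alpha\prec\lambda$, we have $\alpha(J_i)\to0$, and therefore $|E_j|\to\infty$.

Let $H_0$ be the closed linear span of $q$ and all $x_n,z_n$. It is separable, so we can choose a dense sequence $p_1=q,p_2,\dots$ in $\Omega_0=\Omega\cap H_0$.

Fix $m\ge1$ and $l\ge0$. The blocks $J_{i+l}$ with $i\in E_j$ are disjoint. They lie in an interval whose $\alpha$-sum, and hence whose $\varepsilon$-sum, is bounded in $j$. Telescoping gives constants $K_{m,l}>0$ such that
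$$\sum_{i\in E_j}\Delta^{p_m}(J_{i+l})\le K_{m,l}\qquad\text{for all }j.$$
Consequently some $i_j\in E_j$ satisfies
$$\sum_{m\ge1,\ l\ge0}2^{-m-l}K_{m,l}^{-1}\,\Delta^{p_m}(J_{i_j+l})\le\frac2{|E_j|}.$$
Write $G_j^l=J_{i_j}\cup\dots\cup J_{i_j+l}$. For all fixed $m$ and $l$ we conclude that, as $j\to\infty$,
$$\Delta^{p_m}(G_j^l)\to0,\qquad\sum_{n\in G_j^l}\big(\alpha_n+\varepsilon_n+\lambda_n\|x_n-z_n\|\big)\to0.\tag{3.9}$$
For the last term we used (3.7), the Cauchy–Schwarz inequality, and $\lambda(G_j^l)\le2(l+1)$.

Call an index sequence $\mathbf n=(n_j)$ *regular* if there is $l$ with $n_j\in G_j^l$ for all $j$. We order such sequences termwise and put $\mathbf n^l=(\min J_{i_j+l})_j$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For regular $\mathbf n$, let $X(\mathbf n)$ and $Z(\mathbf n)$ be the weak limits of $x_{n_j}$ and $z_{n_j}$ along $\mathcal U$. They lie in $C\cap H_0$. They are also weak limits of subsequences, because bounded subsets of $H_0$ are weakly metrizable.

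*Step 3 (the weak limits approach one point $c\in F$).* Let $\mathbf n$ be regular and fix $l\ge0$. The sequence $(n_j+l)$ is regular. By (3.7) and (3.9), $v_n-u_n\to0$ and $v_n-S_nu_n\to0$ along it, and hence so does $x_{n+1}-x_n$. As this holds for every $l$, we get $x_{n_j}-S_{n_j+l}x_{n_j}\to0$ for every $l$. Condition (S) and Lemma 2.2 give $X(\mathbf n)\in F$.

Let $\mathbf n\le\mathbf n'$ be regular. Sum (3.4) and (3.3) over $[n_j,n_j')$, using (3.9) and $\|v_n-x_n\|=\|w_n-z_n\|=\lambda_n\|x_n-z_n\|$. This yields
$$\begin{aligned}\lim_{\mathcal U}\|x_{n_j'}-p\|^2&\le\lim_{\mathcal U}\|x_{n_j}-p\|^2&&(p\in F),\\ \lim_{\mathcal U}\|z_{n_j'}-p\|^2&\le\lim_{\mathcal U}\|z_{n_j}-p\|^2&&(p\in\Omega).\end{aligned}\tag{3.10}$$
By (3.9), $V_{n_j'}(p)-V_{n_j}(p)\to0$ for $p=p_m$, and by density for every $p\in\Omega_0$. Thus *both inequalities in (3.10) are equalities for $p\in\Omega_0$*.

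Subtracting the first equality at $p'\in\Omega_0$ from the first inequality at $p\in F$ gives
$$\langle X(\mathbf n')-X(\mathbf n),p-p'\rangle\ge0\qquad(p\in F,\ p'\in\Omega_0).\tag{3.11}$$
With $p=X(\mathbf n)$ and $p'=q$ this becomes
$$\|X(\mathbf n')-X(\mathbf n)\|^2\le\|X(\mathbf n')-q\|^2-\|X(\mathbf n)-q\|^2.\tag{3.12}$$
Hence the bounded sequence $\|X(\mathbf n^l)-q\|$ is nondecreasing, and $X(\mathbf n^l)$ converges strongly to some $c\in F\cap H_0$. Put
$$d_l=\big(\|c-q\|^2-\|X(\mathbf n^l)-q\|^2\big)^{1/2}\to0.$$
Every regular $\mathbf n$ satisfies $\mathbf n\le\mathbf n^{l'}$ for large $l'$. So (3.12) gives $\|X(\mathbf n)-c\|\le d_l$ for regular $\mathbf n\ge\mathbf n^l$.

Next we show that
$$\text{for each regular }\mathbf n\text{ there is a regular }\mathbf n'\ge\mathbf n\text{ with }Z(\mathbf n)=X(\mathbf n').\tag{3.13}$$
Let $n_j\in G_j^l$ and put $\rho_j=\sum_{n\in G_j^{l+1}}\lambda_n\|x_n-z_n\|\to0$. Choose $\theta_j\in(0,1]$ with $\theta_j\to0$ and $\rho_j/\theta_j\to0$. Let $Q_j$ be the shortest interval starting at $n_j$ with $\lambda(Q_j)\ge\theta_j$. Then $Q_j\subseteq G_j^{l+1}$ and $\lambda(Q_j)\to0$. Some $n_j'\in Q_j$ satisfies $\|x_{n_j'}-z_{n_j'}\|\le\rho_j/\theta_j$, and $z_{n_j'}-z_{n_j}\to0$ by (3.6) and (3.9). This proves (3.13). In particular,
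$$\|Z(\mathbf n)-c\|\le d_l\qquad\text{for regular }\mathbf n\ge\mathbf n^l.\tag{3.14}$$

*Step 4 ($c\in\Omega_0$).* Fix $k$ and $p\in C$. The residue of $i_j$ modulo $2^k$ is constant on a set in $\mathcal U$. Hence there are infinitely many $l$ such that $k(n)=k$ on $J_{i_j+l}$ for all $j$ in that set. Fix such an $l$ and put
$$T=\lim_{\mathcal U}\sum_{n\in J_{i_j+l}}(1-\alpha_n)\tau_n\le2.$$

We claim that $T\ge1/M$, with $M$ independent of $l$. In case (ii), take $M=1$. In case (i), take $M$ from Lemma 2.4 for $A_k$ and $D=\{w_n\}$. If $\|A_kw_n\|>M$ at an index of the block, then $\tau_n\langle A_kw_n,w_n-q\rangle\ge\lambda_n/M$. By (3.7) and (3.9), the sum of $\lambda_n$ over those indices tends to $0$ along $\mathcal U$. At all other indices, $\tau_n\ge\lambda_n/M$. Since $\lambda(J_{i_j+l})\ge1$, the claim follows.

Let $n_j$ minimize $\langle A_kp,y_n-p\rangle$ over $n\in J_{i_j+l}$. By monotonicity,
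$$\langle A_ky_n,y_n-p\rangle\ge\langle A_kp,y_{n_j}-p\rangle\qquad(n\in J_{i_j+l}).$$
Sum (3.3) over this block and pass to the limit, using (3.6) and (3.9). We find
$$\begin{aligned}2T\langle A_kp,Z(\mathbf n)-p\rangle&\le\lim_{\mathcal U}\big(\|z_{n_j^l}-p\|^2-\|z_{n_j^{l+1}}-p\|^2\big)\\&=2\langle Z(\mathbf n^{l+1})-Z(\mathbf n^l),p-q\rangle.\end{aligned}$$
The last line uses the second equality in (3.10) at $q$. By (3.14),
$$\langle A_kp,c-p\rangle\le d_l\big(\|A_kp\|+2M\|p-q\|\big).$$
Letting $l\to\infty$ shows that $c\in\mathrm{MVI}(A_k,C)$ for every $k$. Thus $c\in\Omega_0$.

*Step 5 (proof of (3.8)).* Let $\mathbf n$ be regular. We may now use (3.11) with $p=X(\mathbf n)$, $p'=c$, and $\mathbf n'=\mathbf n^l$. Letting $l\to\infty$ gives $-\|X(\mathbf n)-c\|^2\ge0$. Together with (3.13), this shows that $X(\mathbf n)=Z(\mathbf n)=c$ for every regular $\mathbf n$.

Since $i_j\in E_j$, there is $n_j\in J_{i_j}$ with $g_{n_j}>\eta$. The sequence $(n_j+1)$ is regular, so
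$$\eta\le\lim_{\mathcal U}g_{n_j}=2\langle f(q)-q,c-q\rangle\le0,$$
because $q=P_\Omega f(q)$. This contradiction proves (3.8).

*Step 6 (strong convergence).* Apply $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, with $y=\alpha_n(f(q)-q)$, to both $x_{n+1}-q$ and $z_{n+1}-q$. With (3.2) and (3.5) this gives
$$V_{n+1}(q)\le(1-\sigma\alpha_n)V_n(q)+2\alpha_ng_n+\varepsilon_n.$$
Since $\{g_n\}$ is bounded, (3.8) and Lemma 2.5 give $\limsup V_n(q)\le2\eta/\sigma$ for every $\eta>0$. Hence $x_n,z_n\to q$. By Lemma 2.1 and (3.6), also $u_n,y_n\to q$.

*Step 7 (necessity).* Take $\phi=0$, $S_n=I$, and $A_k=A$.

First let $H=C=\mathbb R$, $Ax=x$, and $f\equiv1$, so that $q=0$. Under either rule, $|t_n-w_n|\le\lambda_n|w_n|$. If $x_n,z_n\to0$, then
$$(x_{n+1}+z_{n+1})-(x_n+z_n)=\alpha_n(2-v_n-t_n)+(t_n-w_n)\ge\alpha_n-o(1)\lambda_n.$$
By (2.3), $\alpha\prec\lambda$.

For rule (N), now let $H=\mathbb R^2$, $C=[0,\infty)\times\mathbb R$, and
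$$A(\xi,h)=(-|h|,\ \xi\operatorname{sgn}h),\qquad\operatorname{sgn}0:=1.$$
This mapping is bounded on bounded sets. It is monotone, because
$$\langle A(\xi,h)-A(\xi',h'),(\xi-\xi',h-h')\rangle=\xi(|h'|-h'\operatorname{sgn}h)+\xi'(|h|-h\operatorname{sgn}h')\ge0.$$
The point $q=(\frac12,0)$ lies in $\mathrm{MVI}(A,C)$, since $\langle A(\xi,h),(\xi,h)-q\rangle=|h|/2$.

Take $f\equiv q$, suppose that $x_n,z_n\to q$, and write $w_n=(\xi_n,h_n)$. Eventually $\tau_n=\lambda_n$ and
$$t_n=(\xi_n+\lambda_n|h_n|,\ h_n-\lambda_n\xi_n\operatorname{sgn}h_n).$$
The first coordinate of $x_n+z_n$ has increments $\lambda_n|h_n|+o(1)\alpha_n$. So $\{\lambda_n|h_n|\}\prec\alpha$ by (2.3). The second coordinate $\zeta_n$ of $z_n$ satisfies
$$\zeta_n=h_n+o(1)\lambda_n,\qquad\zeta_{n+1}^2=h_n^2-2\lambda_n\xi_n|h_n|+\lambda_n^2\xi_n^2+o(1)\alpha_n.$$
As $\xi_n\to\frac12$, for large $n$ we have
$$\tfrac18\lambda_n^2\le\zeta_{n+1}^2-\zeta_n^2+3\lambda_n|h_n|+o(1)\alpha_n.$$
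By (2.3), $\lambda^2\prec\alpha$. □

Taking a single monotone mapping, we obtain the conclusion sought in [5] without Lipschitz continuity or any condition on $\sum|r_{n+1}-r_n|$.

**Corollary 3.2.** *Assume (A1)–(A4), (C1)–(C5), and (1.2). Let $A_k=A$ be monotone and hemicontinuous and satisfy (B), and let $\Omega=\bigcap_nF(S_n)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(\phi)\ne\varnothing$. If $\lambda_n^2=o(\alpha_n)$ and $\alpha_n=o(\lambda_n)$, then (3.1) with rule (N) converges strongly to $q=P_\Omega f(q)$. If $A$ is Lipschitz and rule (E) is used, $\alpha_n=o(\lambda_n)$ suffices.*

We now turn to the uncoupled scheme (1.1). A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $\mathcal A_\omega$ be the class of monotone mappings with $\|Ax-Ay\|\le L\omega(\|x-y\|)$ for some $L>0$. Put
$$s_\omega(\lambda)=\sup\{s\ge0:s\le\lambda\omega(s)\}.$$
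This function is nondecreasing and tends to $0$ as $\lambda\to0$. For small $\lambda$, the inequality $s\le\lambda\omega(s)$ holds exactly on $[0,s_\omega(\lambda)]$, with equality at the right endpoint. If $\omega(s)=s$, then $s_\omega(\lambda)=0$ for $\lambda<1$. If $\omega(s)=s^\nu$ with $0<\nu<1$, then $s_\omega(\lambda)=\lambda^{1/(1-\nu)}$.

**Theorem 3.3.** *Assume (C1)–(C5). Consider (1.1) for data satisfying (A1)–(A4), (1.2), $A\in\mathcal A_\omega$, and $\Omega=\bigcap_nF(S_n)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(\phi)\ne\varnothing$. Let $q=P_\Omega f(q)$.*

(i) *If $\alpha_n=o(\lambda_n^2)$ and $s_\omega(L\lambda_n)^2=o(\alpha_n)$ for every $L>0$, then $x_n,u_n,y_n\to q$.*

(ii) *If $x_n\to q$ for all such data, then $\alpha\prec\lambda^2$. If $\{\lambda_n\}$ is nonincreasing, then also $\{s_\omega(L\lambda_n)^2\}\prec\alpha$ for every $L>0$.*

(iii) *For any parameters with $\{\lambda_n\}$ nonincreasing, there are such data in $\mathbb R^2$, for a suitable modulus $\omega$, with $x_n\not\to q$.*

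*Proof.* The subsequence argument in (i) and the first example in (ii) adapt those given for resolvents in [6].

(i) Let $L$ be a constant for $A$, and put $e_n=s_\omega(2L\lambda_n)^2$. Considering $s>s_\omega(2L\lambda_n)$ and $s\le s_\omega(2L\lambda_n)$ separately gives $\lambda_n^2L^2\omega(s)^2\le(s^2+e_n)/4$. By Lemmas 2.1 and 2.3,
$$\|t_n-q\|^2\le\|x_n-q\|^2-\|x_n-u_n\|^2-\tfrac34\|u_n-y_n\|^2+e_n.$$
As in Step 1, Lemma 2.5 shows that $\{x_n\}$ is bounded. Put
$$g_n=\langle f(q)-q,x_{n+1}-q\rangle,\qquad D_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|x_n-S_nt_n\|^2.$$
As in Step 6, using (2.2), there is $\mu>0$ such that for large $n$,
$$\|x_{n+1}-q\|^2\le(1-\sigma\alpha_n)\|x_n-q\|^2+2\alpha_ng_n-\mu D_n+e_n.$$
By Lemma 2.5 it suffices to show that, for each $\eta>0$, eventually $2\alpha_ng_n-\mu D_n\le\eta\alpha_n$.

Otherwise, along a subsequence, $g_n>\eta/2$, $D_n=O(\alpha_n)=o(\lambda_n^2)$, and $x_n\rightharpoonup c$ for some $c$. Along it, $u_n,y_n,t_n,S_nt_n,x_{n+1}$ all differ from $x_n$ by null sequences. So $c\in\bigcap_nF(S_n)\cap\mathrm{EP}(\phi)$ by (1.2), demiclosedness, and Lemma 2.2. For $p\in C$, monotonicity and (2.1) give
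$$\langle Ap,y_n-p\rangle\le\Big(\|Ay_n-Au_n\|+\frac{\|u_n-y_n\|}{\lambda_n}\Big)\|y_n-p\|\to0.$$
Thus $c\in\Omega$ and $g_n\to\langle f(q)-q,c-q\rangle\le0$, a contradiction. Hence $x_n\to q$, and then $u_n,y_n\to q$.

(ii) Take $H=\mathbb R^2$, $\phi=0$, $f\equiv(1,0)$, and $S_n=S$.

First let $C$ be the closed disc of radius $2$ about $0$, and take $A(\xi,h)=(-h,\xi)$, $S(\xi,h)=(\xi,0)$, and $x_1=(1,0)$. Since $C$ is bounded, $A\in\mathcal A_\omega$ for every $\omega$. Also $\Omega=\{0\}$. By induction the projections are inactive and $x_n=(\xi_n,0)$, where $\xi_n\in[0,1]$ and
$$\xi_{n+1}-\xi_n=\alpha_n(1-\xi_n)-\gamma_n\lambda_n^2\xi_n.\tag{3.15}$$
If $\xi_n\to0$, then (2.3) gives $\alpha\prec\lambda^2$.

Now let $\{\lambda_n\}$ be nonincreasing, fix $L>0$, and put $s_n=s_\omega(L\lambda_n)$. Choose $\mu\in(0,1)$ and $n_0$ such that $\beta_n,\gamma_n\ge\mu$ and $s_n<\infty$ for $n\ge n_0$. Take $C=\mathbb R^2$, $x_1=(1,1)$, and
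$$A(\xi,h)=(0,\psi(h)),\quad\psi(h)=\tfrac{2L}\mu\,\omega(|h|)\operatorname{sgn}h,\qquad S(\xi,h)=\Big(\sqrt{\xi^2+\tfrac34h^2},\ \tfrac12h\Big).$$
Then $A\in\mathcal A_\omega$, and $S$ is nonexpansive by the triangle inequality. Here $\Omega=[0,\infty)\times\{0\}$ and $q=(1,0)$.

Write $x_n=(\xi_n,h_n)$, $y_n=(\xi_n,\bar h_n)$, and $t_n=(\xi_n,h_n')$. Then
$$\bar h_n=h_n-\lambda_n\psi(h_n),\qquad h_n'=h_n-\lambda_n\psi(\bar h_n),\qquad h_{n+1}=\beta_nh_n+\tfrac12\gamma_nh_n'.$$
Suppose that $h_n>0$. If $\bar h_n\le0$ then $h_n'\ge h_n$, and otherwise $h_n'\ge\bar h_n>0$. So all $h_n$ and $h_n'$ are positive.

Let $n\ge n_0$. If $h_n\le s_n$, then $\lambda_n\psi(h_n)\ge2h_n/\mu$. This gives in turn $\bar h_n\le-h_n$, $h_n'\ge2h_n/\mu$, and $h_{n+1}\ge h_n$. If $h_n>s_n$, then $h_{n+1}\ge\mu s_n$. Since $s_n$ decreases to $0$, induction gives
$$h_n\ge\min\{h_{n_0},\mu s_n\}=\mu s_n\qquad\text{for large }n.$$

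Suppose that $x_n\to q$. Then $h_n'\to0$, and eventually
$$\xi_{n+1}-\xi_n\ge\alpha_n(1-\xi_n)+\tfrac\mu4(h_n')^2.$$
By (2.3), $(h')^2\prec\alpha$. Convexity gives $\mu h_n^2\le h_n^2-h_{n+1}^2+(h_n')^2$, so $h^2\prec\alpha$. Therefore $s^2\prec\alpha$.

(iii) If $\alpha\not\prec\lambda^2$, use the first example. Otherwise choose intervals $I_j$ with $\min I_j\to\infty$ and $1\le\alpha(I_j)\le2$. Then $\lambda^2(I_j)\to\infty$, and we may assume that $\lambda^2(I_j)\ge4^j$. Put $\ell_j=\min_{I_j}\lambda_n$ and define the modulus
$$\omega(s)=\sum_{j\ge1}\min\{2^{-j},s/\ell_j\}.$$
For $n\in I_j$ we have $\omega(2^{-j}\lambda_n)\ge2^{-j}$, so $s_\omega(\lambda_n)\ge2^{-j}\lambda_n$. Hence $\sum_{I_j}s_\omega(\lambda_n)^2\ge1$. In the second example, with this $\omega$ and $L=1$, we therefore have $x_n\not\to q$. □

**Remark 3.4.** The choice $\alpha_n=\lambda_n=1/(n+2)$, $\beta_n=\frac12$, $r_n=1$ meets all the parameter conditions of [5, Theorem 3.1], but $\alpha\not\prec\lambda^2$. So (3.15) disproves that theorem, and also [5, Corollary 3.3]. The gap is the passage from (3.52) to (3.53) in [5]. It requires $\|t_n-u_n\|/\lambda_n\to0$, whereas only $\|t_n-u_n\|\to0$ is established.

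For power-type parameters, parts (i) and (ii) of Theorem 3.3 match and give the first two rows of the table in Section 1. For arbitrary parameter sequences we claim an exact criterion only for (3.1).

## 4. Applications

We first find a common zero of countably many maximal monotone operators without computing their resolvents.

**Theorem 4.1.** *Let $C=H$. Let $B_k:H\to2^H$ be maximal monotone with domain $H$, and let $A_k$ be any selection of $B_k$. Assume (A1)–(A4), (S), (C1)–(C5), $\lambda^2\prec\alpha\prec\lambda$, and*
$$\Omega=\bigcap_nF(S_n)\cap\mathrm{EP}(\phi)\cap\bigcap_kB_k^{-1}0\ne\varnothing.$$
*Then (3.1) with rule (N) converges strongly to $q=P_\Omega f(q)$.*

*Proof.* Each $A_k$ is monotone and satisfies (B). By Theorem 3.1, it remains to check that $\mathrm{MVI}(A_k,H)=B_k^{-1}0$. Monotonicity gives the inclusion $\supseteq$.

Conversely, let $p\in\mathrm{MVI}(A_k,H)$ and suppose that $0\notin B_kp$. By separation, there is $d$ with $\langle g,d\rangle<0$ for all $g\in B_kp$. The vectors $A_k(p+d/j)$ satisfy $\langle A_k(p+d/j),d\rangle\ge0$, and they are bounded by local boundedness. A weak cluster point $g$ lies in $B_kp$ and satisfies $\langle g,d\rangle\ge0$, a contradiction. □

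A mapping $U:C\to C$ is *pseudocontractive* if $I-U$ is monotone. This class contains the nonexpansive mappings. The next result needs neither Lipschitz constants nor any compatibility condition such as (1.2).

**Theorem 4.2.** *Let $U_k:C\to C$ be continuous pseudocontractions with $\Omega=\bigcap_kF(U_k)\ne\varnothing$. Suppose that $C=H$, or that each $U_k$ is bounded on bounded sets. Assume (C2), (C4), and $\lambda^2\prec\alpha\prec\lambda$. With $v_n,w_n$ as in (3.1) and $\tau_n=\lambda_n/\max\{1,\|w_n-U_{k(n)}w_n\|\}$, let*
$$\begin{aligned}x_{n+1}&=\alpha_nf(v_n)+(1-\alpha_n)v_n,\\ z_{n+1}&=\alpha_nf(w_n)+(1-\alpha_n)\big((1-\tau_n)w_n+\tau_nU_{k(n)}w_n\big).\end{aligned}$$
*Then $\{x_n\}$ and $\{z_n\}$ converge strongly to $q=P_\Omega f(q)$.*

*Proof.* The mappings $A_k=I-U_k$ are monotone and continuous and satisfy (B). Testing the variational inequality at $p$ with $y=U_kp$ shows that $\mathrm{MVI}(A_k,C)=\mathrm{VI}(A_k,C)=F(U_k)$. The projection in (3.1) is inactive because $C$ is convex. Apply Theorem 3.1(i) with $\phi=0$, $S_n=I$, and $\beta_n=\gamma_n=(1-\alpha_n)/2$. □
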